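\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,dsfont}
\usepackage{theorem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\boldsymbol{0}}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf A Short Proof of Local Stability for Passivity-Based Control\\ of Boost Converters in DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Cucuzzella, Lazzari, Kawano, Kosaraju and Scherpen proposed a decentralized voltage controller for an averaged model of a DC microgrid with boost converters and `ZIP' loads. They proved that the desired equilibrium is locally asymptotically stable for all positive gains, provided that each voltage reference is at least the source voltage and each load has positive incremental conductance at its reference. We give a short algebraic proof of this theorem. Once the controller row is divided by the eigenvalue, the eigenvalue problem of the linearized closed loop is diagonal plus skew-symmetric, and one identity excludes the closed right half-plane. No storage function or invariant set has to be constructed, and the local convergence obtained is exponential. The same equations show that zero incremental conductance is also allowed, whereas a negative one causes instability for some gains and capacitances.
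\end{abstract}

\section{INTRODUCTION}
In a Direct Current (DC) microgrid, sources and batteries feed loads through power converters and a network of lines. Each converter should hold its node at a prescribed voltage, using local measurements and without knowing the loads. The analysis of such a scheme faces two nonlinearities. The duty cycle of a \emph{boost} converter multiplies its state, and a constant power load draws more current when its voltage drops.

Cucuzzella, Lazzari, Kawano, Kosaraju and Scherpen~\cite{source} solved this regulation problem with a first-order controller that feeds back the time derivatives of the local current and voltage. Their main result, \cite[Theorem~1]{source}, states that the desired equilibrium is asymptotically stable for every choice of positive gains, if the references are feasible and the loads have positive incremental conductance there. In this note we derive that theorem from one computation with an eigenvector.

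\subsection{Literature Review and Main Contributions}
The proof in \cite{source} differentiates the plant and has four steps: $i)$ a dissipation inequality for a Krasovskii-type storage function, $ii)$ positive definiteness of the shaped storage function in the full state, $iii)$ the construction of a compact invariant set on which the inequality is valid, and $iv)$ LaSalle's principle, with the identification of the largest invariant set without dissipation. The last step can be shortened, since the third derivative of the voltage computed there is not needed, but the four steps remain.

The other analyses of this controller that we know take the same route. The underlying input shaping method is developed in \cite{BM} for circuits with linear resistors. The closest later result is \cite[Corollary~3.2]{KKS}, which extends the controller to general nonlinear systems. It takes Krasovskii passivity, positive definiteness and detectability as hypotheses, so that steps $i)$ and $ii)$ and the identification in $iv)$ must still be carried out for the microgrid. Exponential stability with ZIP loads is obtained in \cite{FCS}, for a different controller.

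Our tools are classical. Locating an eigenvalue by multiplying with its eigenvector and discarding a skew-symmetric part is the standard argument for dissipative Hamiltonian systems (see for instance \cite[Lemma~2]{GMS} and \cite{MMW}). Small-signal passivity criteria for DC microgrids are given in \cite{Laib,Sun}; their hypotheses on the nodes have to be verified for each controller. Krasovskii-type controllers are read as transfer functions in \cite[Section~III-A]{KKS}, and converter controllers are read as virtual circuit elements in \cite{JS}.

The contributions of this note are the following:
\subsubsection{Short proof} We prove \cite[Theorem~1]{source} under its original hypotheses, and obtain local exponential stability. Steps $i)$--$iv)$ are replaced by inspection of the block matrix in \eqref{eq:matrix}. The only result we quote is Lyapunov's linearization principle.
\subsubsection{Exact load condition} As a by-product, for feasible references the equilibrium is locally asymptotically stable for all positive gains and capacitances if and only if every load has \emph{nonnegative} incremental conductance at its reference.

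\subsection{Outline}
Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the controller of \cite{source}. Section~\ref{sec:solution} contains the proof. Section~\ref{sec:sharp}, which the proof does not use, treats the load condition, and Section~\ref{sec:conclusions} concludes.

\subsection{Notation}
The vectors of zeros and ones are $\zero$ and $\mathds{1}_n$. We write $[v]$ for the diagonal matrix with diagonal $v$, `$\circ$' for the entrywise product and $\|v\|$ for the Euclidean norm. An asterisk marks a constant and a bar marks an equilibrium value; neither means complex conjugation. The conjugate transpose of $v$ is $v^{\mathsf H}$. For a real symmetric matrix $M\succeq 0$ we put $\|v\|_M^2 := v^{\mathsf H}Mv$.

\section{DC Microgrid Model}
\label{sec:model}
The network is a connected graph with nodes $\mathcal V=\{1,\dots,n\}$, lines $\mathcal E$ and incidence matrix $D\in\R^{n\times|\mathcal E|}$. Each node carries a boost converter and a load. The averaged model of \cite{source} is
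\begin{align}
\label{eq:plant}
\begin{split}
L_s\dot I_s &= -(\mathds{1}_n-u)\circ V+V_s^\ast\\
C\dot V &= (\mathds{1}_n-u)\circ I_s-I_l(V)+DI\\
L\dot I &= -D^\top V-RI.
\end{split}
\end{align}
Here $I_s\in\R^n$, $V\in\R^n_{>0}$ and $I\in\R^{|\mathcal E|}$ are the source currents, node voltages and line currents, $u$ collects the duty cycles and $V_s^\ast\in\R^n_{>0}$ the source voltages. The loads have a constant impedance (`Z'), a constant current (`I') and a constant power (`P') component:
\begin{equation*}
I_l(V)=G_l^\ast V+I_l^\ast+[V]^{-1}P_l^\ast,
\end{equation*}
with $I_l^\ast,P_l^\ast\in\R^n_{\ge0}$. The matrices $L_s$, $C$, $L$, $R$ and $G_l^\ast$ are diagonal with positive diagonal entries. As in \cite{source}, the equations contain no saturation. We study them for all $u\in\R^n$ and return to the physical range $[0,1)^n$ in Remark~\ref{rm:duty}.

\section{Problem Formulation: Voltage Regulation}
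\label{sec:problem}
A boost converter cannot lower the voltage at steady state, which restricts the reference $V_d^\ast\in\R^n$.

\begin{assumption}{\bf(Feasible reference)}
\label{ass:ref}
For each $i\in\mathcal V$, $V_{di}^\ast\ge V_{si}^\ast$.
\end{assumption}

\begin{objective}{\bf(Voltage regulation)}
\label{obj}
$V(t)\to V_d^\ast$ as $t\to\infty$.
\end{objective}

Let $u_d^\ast:=\mathds{1}_n-[V_d^\ast]^{-1}V_s^\ast$. The controller of \cite{source} is\footnote{Node $i$ uses only its own signals and source voltage. This is the second assumption of \cite{source}, which plays no further role in the analysis.}
\begin{equation}
\label{eq:controller}
T_c\dot u+V\circ\dot I_s-I_s\circ\dot V=-K_c(u-u_d^\ast),
\end{equation}
where the gains $T_c,K_c\succ0$ are diagonal and otherwise arbitrary. We use the two diagonal matrices
\begin{equation*}
N:=[\mathds{1}_n-u_d^\ast],\qquad Y:=G_l^\ast-[V_d^\ast]^{-2}[P_l^\ast].
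\end{equation*}
The first is invertible, since $N_i=V_{si}^\ast/V_{di}^\ast>0$. The second is the Jacobian of $I_l$ at $V_d^\ast$, i.e., the incremental load conductance, and $Y_i>0$ exactly when $V_{di}^\ast>\sqrt{P_{li}^\ast/G_{li}^\ast}$.

The closed loop \eqref{eq:plant}, \eqref{eq:controller} has the state $x:=(I_s,V,I,u)$. By substitution, $\overline x:=(\overline I_s,V_d^\ast,\overline I,u_d^\ast)$ is an equilibrium, where
\begin{equation}
\label{eq:ss}
\overline I:=-R^{-1}D^\top V_d^\ast,\quad \overline I_s:=N^{-1}\big(I_l(V_d^\ast)-D\overline I\big).
\end{equation}
The theorem in \cite{source} is stated for an auxiliary system, obtained by appending to \eqref{eq:plant} its time derivative and taking $\dot u$ as the input. The appended equations hold along every closed-loop solution. The solutions are therefore the same, but they are recorded by the longer vector
\begin{equation*}
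z:=(I_s,V,I,\dot I_s,\dot V,\dot I,u),
\end{equation*}
whose equilibrium value is $\overline z:=(\overline I_s,V_d^\ast,\overline I,\zero,\zero,\zero,u_d^\ast)$. We state the result for $z$ as well.

\section{The Proposed Proof}
\label{sec:solution}
We rely on the following textbook result \cite[Theorem~4.7 and Corollary~4.3]{Khalil}.

\begin{lemma}{\bf(Linearization principle)}
\label{lem:lin}
Let $F$ be continuously differentiable near a point $\overline x$ with $F(\overline x)=\zero$, and let $A:=F'(\overline x)$. The equilibrium $\overline x$ of $\dot x=F(x)$ is locally exponentially stable if all eigenvalues of $A$ have negative real part. It is unstable if some eigenvalue has positive real part.
\end{lemma}

\begin{theorem}{\bf(Stability)}
\label{th:1}
Let Assumption~\ref{ass:ref} hold, and let $V_{di}^\ast>\sqrt{P_{li}^\ast/G_{li}^\ast}$ for all $i\in\mathcal V$. For any diagonal $T_c,K_c\succ0$ there are $\delta,\kappa,\mu>0$ such that every solution to \eqref{eq:plant}, \eqref{eq:controller} with $\|z(0)-\overline z\|<\delta$ exists for all $t\ge0$ and satisfies
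\begin{equation}
\label{eq:decay}
\|z(t)-\overline z\|\le\kappa e^{-\mu t}\|z(0)-\overline z\|.
\end{equation}
In particular, $\overline z$ is asymptotically stable, and these solutions achieve Objective~\ref{obj}.
\end{theorem}

\begin{proof}
Equations \eqref{eq:plant}, \eqref{eq:controller} have the form $E(x)\dot x=g(x)$, where $E(x)$ is block triangular with diagonal blocks $L_s,C,L,T_c$. Hence $F:=E^{-1}g$ is smooth near $\overline x$. Since $g(\overline x)=\zero$, its Jacobian there is $A=E(\overline x)^{-1}g'(\overline x)$. For a complex vector $\xi=(a,b,c,w)$, partitioned like $x$, the equation $A\xi=\lambda\xi$ thus reads
\begin{subequations}
\label{eq:eig}
\begin{align}
\lambda L_sa&=-Nb+[V_d^\ast]w \label{eq:a}\\
\lambda Cb&=Na-Yb+Dc-[\overline I_s]w \label{eq:b}\\
\lambda Lc&=-D^\top b-Rc \label{eq:c}\\
\lambda T_cw&=-K_cw-\lambda\big([V_d^\ast]a-[\overline I_s]b\big). \label{eq:w}
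\end{align}
\end{subequations}
We show that $\re\lambda\ge0$ forces $\xi=\zero$.

If $\lambda=0$, then \eqref{eq:w}, \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:b} show in turn that $w$, $b$, $c$ and $a$ vanish.

If $\lambda\ne0$, divide \eqref{eq:w} by $\lambda$. Then \eqref{eq:eig} becomes
\begin{equation}
\label{eq:matrix}
\setlength{\arraycolsep}{2.5pt}
\begin{bmatrix}
\lambda L_s & N & 0 & -[V_d^\ast]\\
-N & \lambda C+Y & -D & [\overline I_s]\\
0 & D^\top & \lambda L+R & 0\\
{[V_d^\ast]} & -[\overline I_s] & 0 & T_c+K_c/\lambda
\end{bmatrix}\xi=\zero.
\end{equation}
The off-diagonal part $J$ of this matrix is real and skew-symmetric, so $\re(\xi^{\mathsf H}J\xi)=0$. Multiplying \eqref{eq:matrix} by $\xi^{\mathsf H}$ and taking real parts leaves
\begin{align}
\label{eq:identity}
\begin{split}
&(\re\lambda)\Big(\|a\|_{L_s}^2+\|b\|_C^2+\|c\|_L^2+|\lambda|^{-2}\|w\|_{K_c}^2\Big)\\
&\qquad+\|b\|_Y^2+\|c\|_R^2+\|w\|_{T_c}^2=0.
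\end{split}
\end{align}
Every term is nonnegative and $Y,R,T_c\succ0$, so $b$, $c$ and $w$ vanish. Then \eqref{eq:b} gives $a=\zero$.

By Lemma~\ref{lem:lin}, $\overline x$ is locally exponentially stable. Finally, $z$ consists of $x$ and some components of $F(x)$. Near $\overline x$ we therefore have $\|x-\overline x\|\le\|z-\overline z\|\le\ell\|x-\overline x\|$ for a constant $\ell$, and \eqref{eq:decay} follows.
\end{proof}

\begin{remark}{\bf(Insights on the proof)}
The entry $T_c+K_c/\lambda$ is the impedance of a resistance $T_c$ in series with a capacitance $K_c^{-1}$. To first order, the controller thus attaches one passive branch to each converter, and \eqref{eq:identity} is the power balance of the resulting circuit. The skew-symmetry is the cancellation that also underlies \cite[Lemma~1]{source}, and the step $a=\zero$ corresponds to the deduction of $\dot I_s=\zero$ in \cite{source}. Here both are applied to one vector at one point. This is why no estimate along trajectories is needed, nor a region in which the load condition persists, nor uniqueness of the steady state.
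\end{remark}

\begin{remark}{\bf(Range of the duty cycle)}
\label{rm:duty}
If $V_{di}^\ast>V_{si}^\ast$, then $u_{di}^\ast\in(0,1)$, and for small $\delta$ estimate \eqref{eq:decay} keeps $u_i(t)$ in $(0,1)$. If $V_{di}^\ast=V_{si}^\ast$, then $u_{di}^\ast=0$. Estimate \eqref{eq:decay} still holds for all nearby solutions, and in particular for those with $u\in[0,1)^n$ considered in \cite{source}. In this case, however, the controller itself does not preserve $u_i\ge0$. Indeed, take $u_i=0$, $V_i$ slightly below $V_{si}^\ast$, and $I_{si}$ such that $\dot V_i=0$. Then $\dot I_{si}>0$, and \eqref{eq:controller} gives $\dot u_i<0$.
\end{remark}

\begin{remark}{\bf(Initial values of the derivatives)}
As in \cite[Remark~2]{source}, the derivatives in $z$ are those given by \eqref{eq:plant}. The conclusion persists if they are initialized freely. Write \eqref{eq:plant} as $\dot\chi=f(\chi,u)$, and let a separate state $p$, obeying the differentiated equation $\dot p=f_\chi p+f_u\dot u$, replace $\dot\chi$ in \eqref{eq:controller}. Then $e:=p-f(\chi,u)$ satisfies $\dot e=f_\chi e$. In the coordinates $(x,e)$ the Jacobian is block triangular, with diagonal blocks $A$ and $f_\chi(\overline x)$. The above proof, with $w=\zero$ and \eqref{eq:w} deleted, shows that the eigenvalues of the second block also have negative real part.
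\end{remark}

\begin{remark}{\bf(Local nature of the result)}
Like \cite[Theorem~1]{source}, Theorem~\ref{th:1} specifies no region of attraction. The storage function of \cite{source} remains useful for estimating one. We do not address the nonlocal extension to `ZI' loads mentioned in \cite[Remark~4]{source}.
\end{remark}

\section{Sharpness of the Load Condition}
\label{sec:sharp}
When $Y_i=0$ for some $i$, the equilibrium lies outside the set on which passivity is established in \cite{source}. Equations \eqref{eq:eig} settle this case too, and show that one cannot go further without restricting the parameters.

\begin{theorem}{\bf(Exact load condition)}
\label{th:2}
Let Assumption~\ref{ass:ref} hold.
\begin{enumerate}
\item If $V_{di}^\ast\ge\sqrt{P_{li}^\ast/G_{li}^\ast}$ for all $i\in\mathcal V$, then the conclusion of Theorem~\ref{th:1} holds.
\item If $V_{di}^\ast<\sqrt{P_{li}^\ast/G_{li}^\ast}$ and $T_{ci}>\overline I_{si}^{\,2}/|Y_i|$ for some $i\in\mathcal V$, then, with the other parameters fixed, $\overline x$ is an unstable equilibrium of \eqref{eq:plant}, \eqref{eq:controller} for all sufficiently small $C_i>0$.
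\end{enumerate}
\end{theorem}

\begin{proof}
1) Now $Y\succeq0$. Let $A\xi=\lambda\xi$ with $\re\lambda\ge0$. The argument for $\lambda=0$ did not use the sign of $Y$, and for $\re\lambda>0$ identity \eqref{eq:identity} gives $\xi=\zero$ directly. If $\lambda\neq0$ is purely imaginary, \eqref{eq:identity} shows that $c$ and $w$ vanish. The first and last rows of \eqref{eq:matrix} then give, for each $i$,
\begin{equation*}
\lambda L_{si}a_i+N_ib_i=0,\qquad V_{di}^\ast a_i=\overline I_{si}b_i,
\end{equation*}
and hence $(\lambda L_{si}\overline I_{si}+V_{si}^\ast)b_i=0$. The factor in parentheses has real part $V_{si}^\ast>0$, so $b_i=a_i=0$. The proof ends as for Theorem~\ref{th:1}.

2) Substituting \eqref{eq:a} and \eqref{eq:b} into \eqref{eq:w} shows that the diagonal blocks of $A$ are $0$, $-C^{-1}Y$, $-L^{-1}R$ and
\begin{equation*}
-T_c^{-1}\big(K_c+L_s^{-1}[V_d^\ast]^2+C^{-1}[\overline I_s]^2\big).
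\end{equation*}
By \eqref{eq:ss}, $\overline I_s$ depends on neither $C$ nor $T_c$. Since $Y_i<0$, the trace of $A$ equals $(|Y_i|-\overline I_{si}^{\,2}/T_{ci})/C_i$ plus terms independent of $C_i$. For small $C_i$ the trace is positive, so some eigenvalue has positive real part and Lemma~\ref{lem:lin} applies.
\end{proof}

\section{CONCLUSIONS}
\label{sec:conclusions}
We have reproved the stability theorem of \cite{source}, under the same hypotheses and with local exponential convergence. The proof rests on the observation that the linearized controller acts as a series resistor--capacitor branch, so that a single power balance locates all closed-loop eigenvalues. For feasible references, the same equations identify $V_{di}^\ast\ge\sqrt{P_{li}^\ast/G_{li}^\ast}$, $i\in\mathcal V$, as the exact condition for local asymptotic stability at all positive gains and capacitances.

\begin{thebibliography}{10}

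\bibitem{source}
M.~Cucuzzella, R.~Lazzari, Y.~Kawano, K.~C. Kosaraju, and J.~M.~A. Scherpen, ``Robust passivity-based control of boost converters in DC microgrids,'' in \emph{Proc. IEEE 58th Conf. Decision Control}, 2019, arXiv:1902.10273.

\bibitem{BM}
K.~C. Kosaraju, M.~Cucuzzella, J.~M.~A. Scherpen, and R.~Pasumarthy, ``Differentiation and passivity for control of Brayton-Moser systems,'' arXiv:1811.02838, 2018.

\bibitem{KKS}
Y.~Kawano, K.~C. Kosaraju, and J.~M.~A. Scherpen, ``Krasovskii and shifted passivity based control,'' arXiv:1907.07420, 2019.

\bibitem{FCS}
J.~Ferguson, M.~Cucuzzella, and J.~M.~A. Scherpen, ``Increasing the region of attraction in DC microgrids,'' \emph{Automatica}, 2023.

\bibitem{GMS}
N.~Gillis, V.~Mehrmann, and P.~Sharma, ``Computing nearest stable matrix pairs,'' arXiv:1704.03184, 2017.

\bibitem{MMW}
C.~Mehl, V.~Mehrmann, and M.~Wojtylak, ``Linear algebra properties of dissipative Hamiltonian descriptor systems,'' arXiv:1801.02214, 2018.

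\bibitem{Laib}
K.~Laib, J.~Watson, Y.~Ojo, and I.~Lestas, ``Decentralized stability conditions for DC microgrids: Beyond passivity approaches,'' arXiv:2109.02708, 2021.

\bibitem{Sun}
Z.~Sun, S.~Jiang, X.~Peng, X.~Zhu, X.~He, and H.~Geng, ``Decentralized certification of regional pole placement via positive functions with application to DC microgrids,'' arXiv:2605.13529, 2026.

\bibitem{JS}
D.~Jeltsema and J.~M.~A. Scherpen, ``Tuning of passivity-preserving controllers for switched-mode power converters,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~8, pp. 1333--1344, 2004.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
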